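# Physics-Informed Policy Iteration without Boundary Data or a Training Buffer: Semiglobal Superlinear Convergence at Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that policy iteration for stationary Hamilton–Jacobi–Bellman equations, trained on a fixed bounded domain without boundary data, selects the optimal value function when the noise is small or absent. We assume that the noise-free value is smooth and that its closed loop has a stable equilibrium. The initial policy is restricted only through its expansion at that point. For surrogates with $k\ge3$ bounded derivatives and residual at most $\tau$, the accurate region grows with the iteration count. The error then falls superlinearly to $O(\tau+e^{-c/\varepsilon})$ on compact sets whose optimal trajectories approach the equilibrium within the domain, where $\varepsilon$ measures the noise variance. If the optimal drift points inward, an $O(\tau+\varepsilon^k)$ bound holds up to the boundary. No contraction condition, ellipticity, or convergence of the ideal iteration is assumed. For least-squares training on growing collocation sets we also remove the residual assumption: the network class only has to approximate the optimal value. The results include the deterministic undiscounted problem, and examples show that the noise floors and the initialization threshold are sharp.

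**Keywords:** stochastic optimal control; Hamilton–Jacobi–Bellman equation; policy iteration; physics-informed neural networks; boundary layers

## 1 Introduction

Physics-informed policy iteration (PINN-PI) solves a Hamilton–Jacobi–Bellman (HJB) equation by fitting networks to a sequence of linear equations. In the version of Kim et al. (2025), each fit uses a bounded domain and no boundary condition. Every evaluation problem is then underdetermined, and so is the HJB equation on that domain. The basic question is why the iteration should find the value function.

Kim et al. keep the missing boundary information at a distance. Their estimate is proved on domains that shrink by a fixed width per step, so it covers finitely many steps. It requires uniform ellipticity, a feedback-contraction condition, and convergence of the ideal iteration. Two of their experimental findings lie outside this analysis. At low noise, the error is smallest with no buffer at all. Also, direct minimization of the HJB residual can reach a comparable residual at the wrong function.

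We show that at small noise the iteration supplies the missing information itself. First, the Hessians of the surrogates at the equilibrium follow Kleinman's matrix iteration, whatever happens elsewhere. This selects the correct solution locally. Second, on a set that traps the current closed loop, boundary errors are confined to a thin layer, where a surrogate with bounded derivatives cannot vary much. Third, a policy that is accurate on one trapping set also traps a slightly larger one, and the next Newton step makes it accurate there. The nested domains in our proof therefore expand.

**Contributions**

- We prove an evaluation estimate that holds up to the boundary and contains no boundary or amplitude term (Proposition 5.5).
- We prove semiglobal superlinear convergence of unmodified PINN-PI to an error floor, with bounds valid for all later iterations (Theorem 5.8).
- We show that a test at one point separates the value function from the spurious small-residual solutions available to direct training (Corollary 5.9).
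- We prove convergence for the empirical least-squares loss on growing collocation sets, without assuming that any intermediate evaluation equation can be solved accurately (Theorem 6.2).

## 2 Related Work

**Policy iteration in continuous time.** The identification with Newton's method is classical (Kleinman, 1968; Puterman and Brumelle, 1979). For nondegenerate diffusions, see Kerimkulov et al. (2020). The deterministic theory starts from a policy that is admissible on the whole region of interest (Saridis and Lee, 1979; Beard et al., 1997). Ehring et al. (2025) point out that an update can destroy invariance of the domain and loses a derivative. They restore invariance by shrinking the domain. Gomes et al. (2026) give a conditional Nash–Moser criterion for a smoothed iteration at small viscosity. We use the same balance between a quadratic error and a lost derivative, with a norm bound in place of smoothing.

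**Neural solvers and spurious solutions.** Meng et al. (2024) approximate each fixed exact iterate, starting from an admissible policy. They also penalize deviation from Kleinman's gains at the origin. Kim, Jang and Kim (2026) localize a monotone scheme using inward barriers and a growing margin. Cho and Kim (2026) test boundary-free neural evaluation and note that their convergence theorem does not cover it. You et al. (2025) emphasize the many non-stabilizing solutions of the Bellman equation. Liu (2026) certifies a given deterministic surrogate from a residual bound relative to the state cost.

**Outflow boundaries and continuation.** Griffiths (1997) and Renardy (1997) explained why finite elements can work without an outflow condition in linear advection–diffusion models. Proposition 5.5 is a mesh-free, multidimensional form of that effect. Working outward from an equilibrium or a goal is the idea behind patchy methods (Navasca and Krener, 2007) and reverse curricula (Florensa et al., 2017), and Section 6 borrows it.

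## 3 Infinite-horizon stochastic optimal control

We maximize $\mathbb E\int_0^\infty e^{-\lambda t}L(X_t,a_t)\,dt$ subject to $dX_t=b(X_t,a_t)\,dt+\sigma\,dW_t$ in $\mathbb R^d$, with $a_t\in A$. The constant matrix $\sigma$ may be degenerate. Either $\lambda>0$, or $\lambda=0$ and $\sigma=0$. Set

$$
H(x,p)=\max_{a\in A}\{b(x,a)\cdot p+L(x,a)\},\qquad
\mathcal Av=\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2v),\qquad
\varepsilon=\tfrac12\operatorname{tr}(\sigma\sigma^\top),
$$

where the maximum is assumed to be attained. For a policy $a$, write $b_a(x)=b(x,a(x))$ and $L_a(x)=L(x,a(x))$. The fixed-policy and HJB residuals are

$$
\mathcal T[v,a]=\lambda v-\mathcal Av-b_a\cdot\nabla v-L_a,\qquad
\mathcal H[v]=\lambda v-\mathcal Av-H(x,\nabla v).
$$

**Notation.** Fix an integer $k\ge3$ and an exponent $q\in(1,2-2/k)$. We write $\|\cdot\|_\Omega$ for the supremum norm and $\|v\|_{C^k(\Omega)}=\max_{j\le k}\|D^jv\|_\Omega$. Put $\langle s\rangle=s$ if $\lambda>0$ and $\langle s\rangle=s\log(2+1/s)$ if $\lambda=0$. We read $e^{-c/0}$ as $0$. Positive constants $C,c$ may change from line to line. They never depend on $\sigma$, the iteration index, the tolerances, or the particular surrogates.

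**Assumption 3.1 (Standing assumptions).**

**(A1) Hamiltonian.** $H$ is differentiable in $p$, and $H,H_p$ are locally Lipschitz. Near $(0,0)$, $H$ is $C^2$ and
$$
H(x,p)=p\cdot Fx+\tfrac12p\cdot Gp-\tfrac12x\cdot Qx+o(|x|^2+|p|^2),\qquad G\succeq0,\quad Q\succ0.
$$

**(A2) Noise-free value.** On an open set $O\ni0$, the function $V^0\in C^k(O)$ solves $\lambda V^0=H(x,\nabla V^0)$. Moreover, $V^0(x)=-\frac12x\cdot Px+o(|x|^2)$ with $P$ symmetric and $F-GP$ Hurwitz.

**(A3) Value with noise.** $V=V^\sigma$ is a continuous viscosity solution of $\mathcal H[V]=0$ in $O$. It equals $V^0$ for $\sigma=0$ and tends to $V^0$ locally uniformly as $\sigma\to0$.

Condition (A1) allows saturating controls. Value functions satisfy (A3), for example, in linear–quadratic problems and in discounted problems with bounded Lipschitz data (Fleming and Soner, 2006).

The optimal drift is $b^*(x)=H_p(x,\nabla V^0(x))$. Let $\mathcal B$ be the set of points whose $b^*$-trajectory stays in $O$ and tends to $0$. For a bounded open training domain $D\ni0$, define

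$$
\mathcal V=\{x\in\mathcal B:\text{ the }b^*\text{-trajectory from }x\text{ stays in }D\}.
$$

Both sets are open. The Lyapunov equation for $F-GP$ gives an inner-product norm $|x|_*\le|x|$ and constants $\mu>0$, $\rho_1\in(0,1]$ such that

$$
b^*\cdot\nabla|x|_*\le-\mu|x|_*\quad\text{on }E_{2\rho_1}\setminus\{0\},\qquad E_\rho:=\{|x|_*\le\rho\},\tag{1}
$$

and $E_{2\rho_1}\subset\mathcal V$.

## 4 Physics-Informed Policy Iteration

Given a policy $a_n$, PINN-PI fits a surrogate $u_n\in C^k(\mathbb R^d)$ with residual $r_n=\mathcal T[u_n,a_n]$. It then takes $a_{n+1}(x)$ to be a maximizer in $H(x,\nabla u_n(x))$. If $\lambda=0$, we normalize surrogates to vanish at the origin.

**Assumption 4.1 (Surrogate regularity and residual tolerance).** For all $n\ge0$,
$$
\|u_n\|_{C^k(\overline D)}\le M,\qquad \|r_n\|_{\overline D}\le\tau .
$$

The first bound holds for a fixed $\tanh$ architecture with bounded parameters, which is the setting of Kim et al. (2025). If $D$, $b_{a_0}$ and $L_{a_0}$ are Lipschitz, the residuals are uniformly Lipschitz. An $L^p$ tolerance $\tau_p$, for any $p\ge1$, then gives $\tau\le C\tau_p^{p/(p+d)}$. We enlarge $M$ so that it also bounds $V^0$ in $C^k$ on the compact sets used below.

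Any maximizer $a$ in $H(x,p)$ satisfies $b(x,a)=H_p(x,p)$. Thus a greedy policy has drift $f_n:=b_{a_n}=H_p(x,\nabla u_{n-1})$. For $U\in C^2$ with $|\nabla U|\le M$, linearity and Taylor's formula in $p$ give

$$
(\lambda-\mathcal A-f_n\cdot\nabla)(u_n-U)=r_n-\mathcal T[U,a_n],\qquad
\big|\mathcal T[U,a_n]-\mathcal H[U]\big|\le C|\nabla(U-u_{n-1})|^2.\tag{2}
$$

**Definition 4.2.** A policy $a_0$ is *admissible at the origin* if $b_{a_0}(x)=F_0x+o(|x|)$, $L_{a_0}(x)=-\frac12x\cdot Q_0x+o(|x|^2)$ with $Q_0$ symmetric, and $F_0-\frac\lambda2I$ is Hurwitz.

Such a policy need not keep any trajectory other than the equilibrium inside $D$.

**Lemma 4.3 (Selection at the equilibrium).** Let $a_0$ be admissible at the origin and let $c_0>0$. There are $n_0$ and $c>0$ such that Assumption 4.1 and $\tau+\varepsilon\le c$ imply

$$
|\nabla u_{n_0}(0)|+|D^2u_{n_0}(0)+P|\le c_0.\tag{3}
$$

*Proof. Step 1 (matrix iteration).* Define
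$$
\lambda P_n=F_n^\top P_n+P_nF_n+Q_n,\qquad F_{n+1}=F-GP_n,\qquad Q_{n+1}=Q+P_nGP_n.
$$
Expand the inequality $b_{a_0}\cdot p+L_{a_0}\le H(x,p)$ to second order. Taking $p=0$ gives $Q_0\succeq Q$, hence $P_0\succ0$. Taking $p=-P_0x$ gives $\lambda P_0\succeq F_1^\top P_0+P_0F_1+Q_1$, so $F_1-\frac\lambda2I$ is Hurwitz.

From this point the recursion is Newton's method for $\lambda X=F^\top X+XF-XGX+Q$ with a stabilizing start. Kleinman's theorem states that all $F_n-\frac\lambda2I$ are then Hurwitz, and that $P_n$ converges to the unique solution $X$ with $F-GX-\frac\lambda2I$ Hurwitz (Kleinman, 1968; Lancaster and Rodman, 1995, Chapter 9). By (A2), this solution is $P$. Fix $n_0$ with $|P_{n_0}-P|<c_0$.

*Step 2 (compactness).* Suppose (3) fails along runs with $\tau+\varepsilon\to0$. Since $k\ge3$, along a subsequence $u_0,\dots,u_{n_0}$ converge in $C^2$ near $0$. The limits solve $\lambda u_n=b_n\cdot\nabla u_n+L_n$. Here $(b_0,L_0)=(b_{a_0},L_{a_0})$, and for $n\ge1$ the pair $(b_n,L_n)$ is $(H_p,H-p\cdot H_p)$ evaluated at $(x,\nabla u_{n-1})$.

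Assume inductively that $b_n=F_nx+o(|x|)$ and $L_n=-\frac12x\cdot Q_nx+o(|x|^2)$. The first-order terms give $(\lambda I-F_n^\top)\nabla u_n(0)=0$, so $\nabla u_n(0)=0$. The second-order terms give $D^2u_n(0)=-P_n$. By (A1), the induction continues. At $n=n_0$ this contradicts the failure of (3). ∎

## 5 Error analysis on expanding domains

### 5.1 Trapping sets

**Definition 5.1.** Let $0<\beta\le1$. A nonempty set $\Omega=\{\varphi\le0\}$ is *$\beta$-trapping* if $\varphi:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz, $\{\varphi\le\beta\}$ is a compact subset of $\mathcal B$, and
$$
b^*\cdot\nabla\varphi\le-\beta\quad\text{a.e. in }\{|\varphi|<\beta\}.
$$
It is *trapping* if this holds for some $\beta$.

For example, a closed cube in $\mathcal B$ is trapping if $b^*$ points strictly inward across each closed face. Let $\Gamma\ge1$ bound $|b^*|$ and the Lipschitz constant of $b^*$ on $\{\varphi\le\beta\}$. Let it also bound the Lipschitz constant of $H_p(x,\cdot)$ on $\{|p|\le M+1\}$ for $x$ in that set. Put $t_*=\beta/(16\Gamma^2)$. Constants below depend on $\Omega$ only through $\beta$ and a compact subset of $\mathcal B$ containing $\{\varphi\le\beta\}$.

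**Lemma 5.2 (Inward cones and interpolation).** Let $\Omega$ be $\beta$-trapping, $0<t\le t_*$, and $|\xi-b^*(x)|\le\beta/4$.

(a) If $|\varphi(x)|\le\beta/2$, then $\varphi(x+t\xi)\le\varphi(x)-\beta t/2$.

(b) If $x\in\Omega$, then $\varphi(x+t\xi)\le-\beta t/2$.

(c) $\Omega$ is forward invariant for every continuous field $f$ with $\|f-b^*\|_\Omega\le\beta/8$.

(d) For $w\in C^k$, we have $\|\nabla w\|_\Omega\le C(t^{-1}\|w\|_\Omega+t^{k-1}\|D^kw\|_\Omega)$. In particular,
$$
\|\nabla w\|_\Omega^2\le C\|w\|_\Omega^{\,q}\quad\text{if }\|w\|_{C^k(\Omega)}\le2M.\tag{4}
$$

*Proof.* The segment from $x$ to $x+t\xi$ has length at most $\beta/(8\Gamma)$. In case (a), we therefore have $|\varphi|<\beta$ and $|\xi-b^*|<\beta/2$ near it. Hence $\xi\cdot\nabla\varphi\le-\beta/2$ a.e. there. Integrate along almost every parallel segment and use continuity.

Part (b) follows from (a), or from the Lipschitz bound when $\varphi(x)<-\beta/2$. By (a), $\varphi$ decreases along $f$-trajectories near $\{\varphi=0\}$, which gives (c).

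For (d), the segment lies in $\Omega$ by (b). Taylor's formula on it, and equivalence of norms on univariate polynomials of degree less than $k$, give the stated bound for $|\xi\cdot\nabla w(x)|$. Take $\xi=b^*(x)\pm\beta y/4$ with $|y|=1$ and subtract. For (4), take $t=t_*(\|w\|_\Omega/2M)^{1/k}$. ∎

**Lemma 5.3 (Nested trapping sets).** Let $0<\rho\le\rho_1$ and let $K\subset\mathcal V$ be compact. There are $S\ge\beta>0$ and a function $\Psi$ such that the sets $\Omega_s=\{\Psi\le s\}$, $0\le s\le S$, are $\beta$-trapping with $\varphi=\Psi-s$, and
$$
\Omega_0\subset E_\rho,\qquad K\subset\{\Psi<S\},\qquad\Omega_S\subset D.
$$
If $\overline D$ is trapping, the last two properties can be replaced by $\Omega_S=\overline D$.

*Proof.* Apply the converse Lyapunov theorem (Khalil, 2002, Theorem 4.17) to $b^*$ on $O\cap D$, where the region of attraction is $\mathcal V$. It gives a smooth positive definite function $\Lambda$ on $\mathcal V$, with compact sublevel sets and $b^*\cdot\nabla\Lambda<0$ away from $0$. Choose $0<s_0<s_1$ with $\{\Lambda\le s_0\}\subset E_\rho$ and $K\subset\{\Lambda<s_1\}$. Take $\Psi=c(\min\{\Lambda,2s_1\}-s_0)$, extended by a constant outside $\mathcal V$, and $S=c(s_1-s_0)$. Small $c$ and $\beta$ give the first claim.

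Now let $\overline D=\{\varphi_D\le0\}$ be $\beta_D$-trapping. The same construction on $\mathcal B$, with $K=\overline D$, gives $\Psi_1,S_1,\beta_1$. For $R\ge\max\{1,2S_1/\beta_D\}$, put
$$
S=S_1/R,\qquad \Psi=\max\{\Psi_1/R,\;S+\varphi_D\},\qquad\beta=\min\{\beta_1/R,\beta_D/2\}.
$$
Almost everywhere, $\nabla\Psi$ is the gradient of an active branch. On $\{-\beta<\Psi<S+\beta\}$, that branch is in the range where its trapping inequality holds. ∎

### 5.2 Evaluation error up to the boundary

In this subsection $\lambda>0$, $\Omega$ is $\beta$-trapping, and
$$
\eta=4\varepsilon/\beta\le\beta/(8\Gamma),\qquad\omega=e^{-\beta/(8\eta)}.
$$
The proofs use only $\frac12\operatorname{tr}(\sigma\sigma^\top)\le\varepsilon$, so for $\sigma=0$ one may take $\varepsilon>0$ and let it tend to zero.

**Lemma 5.4 (Barrier adapted to the optimal drift).** Let $\chi\in C^2(\mathbb R)$ satisfy $0\le\eta\chi''\le\chi'$. Let $\alpha\ge0$, and let $z\in C(\Omega)$ satisfy $z\le\chi(-\eta)$ on $\{\varphi=0\}$. Suppose that, whenever $\psi\in C^2$ and $z-\psi$ has a local maximum at $x$ with $\varphi(x)<0$ and $|\nabla\psi(x)|\le\chi'(0)$, there is a vector $f$ such that
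$$
|f-b^*(x)|\le\beta/8,\qquad \lambda z-\mathcal A\psi-f\cdot\nabla\psi\le\alpha+\lambda\chi(\varphi-\eta)\quad\text{at }x.
$$
Then $z\le\alpha/\lambda+\chi(\varphi)+2\Gamma\lambda^{-1}\chi'(-\beta/4)$ on $\Omega$.

*Proof.* Let $\varphi_\eta(x)=\min_y\{\varphi(y)+|x-y|^2/(2\eta)\}$, so that $\varphi-\eta\le\varphi_\eta\le\varphi$. Let $x_0$ maximize $z-\chi(\varphi_\eta)$ on $\Omega$. If $\varphi(x_0)=0$, the maximum is nonpositive and we are done.

Otherwise, let $y$ attain the minimum defining $\varphi_\eta(x_0)$, and put $p=(x_0-y)/\eta$. Minimality gives, for every $\xi$,
$$
\varphi(y+t\xi)-\varphi(y)\ge t\,p\cdot\xi-O(t^2),\tag{5}
$$
so $|p|\le1$. The function $\psi(x)=\chi(\varphi(y)+|x-y|^2/(2\eta))$ touches $\chi(\varphi_\eta)$ from above at $x_0$. It is therefore an admissible test function. With $\chi',\chi''$ evaluated at $\varphi_\eta(x_0)$,
$$
\mathcal A\psi+f\cdot\nabla\psi\le\varepsilon(\chi''+\chi'/\eta)+\chi'f\cdot p\le\chi'\,(\beta/2+f\cdot p).
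$$
If $\varphi(x_0)\ge-\beta/4$, then $|\varphi(y)|\le\beta/2$ and $|f-b^*(y)|\le\beta/4$. Lemma 5.2(a) and (5) give $f\cdot p\le-\beta/2$, so the right side is nonpositive. If $\varphi(x_0)<-\beta/4$, it is at most $2\Gamma\chi'(-\beta/4)$. In both cases $\lambda(z-\chi(\varphi_\eta))(x_0)\le\alpha+2\Gamma\chi'(-\beta/4)$. ∎

Suppose that $w\in C^2$, $\|f-b^*\|_\Omega\le\beta/8$, and $|\lambda w-\mathcal Aw-f\cdot\nabla w|\le\alpha+\gamma e^{\varphi/\eta}$ on $\Omega$, with $\alpha,\gamma\ge0$. Apply the lemma to $\pm w$ with $\chi(s)=(\|w\|_\Omega+\gamma/\lambda)e^{1+s/\eta}$. For $\varepsilon\le c$ this gives

$$
|w|\le\alpha/\lambda+3\big(\|w\|_\Omega+\gamma/\lambda\big)\big(e^{\varphi/\eta}+\omega\big).\tag{6}
$$

Smoothness now removes the amplitude $\|w\|_\Omega$ from the right side.

**Proposition 5.5 (Evaluation estimate without boundary data).** If $\varepsilon\le c$ and $\|f-b^*\|_\Omega\le\beta/8$, then every $w\in C^k$ satisfies
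$$
\|w\|_\Omega\le C\big(\|\lambda w-\mathcal Aw-f\cdot\nabla w\|_\Omega+\varepsilon^k\|D^kw\|_\Omega\big).
$$

*Proof.* Let $\alpha$ be the first norm on the right, and set $t=2\eta\beta^{-1}\log(12\cdot2^k)$. For small $\varepsilon$ we have $kt\le t_*$ and $\omega\le(12\cdot2^k)^{-1}$. Fix $x\in\Omega$. By Lemma 5.2(b), the points $x_j=x+jt\,b^*(x)$, $1\le j\le k$, satisfy $\varphi(x_j)\le-\beta t/2$. Then (6), with $\gamma=0$, gives
$$
|w(x_j)|\le\alpha/\lambda+2^{-k-1}\|w\|_\Omega .
$$
The $k$-th finite difference of $w$ at $x,x_1,\dots,x_k$ has modulus at most $(\Gamma t)^k\|D^kw\|_\Omega$. Consequently,
$$
|w(x)|\le2^k\alpha/\lambda+\tfrac12\|w\|_\Omega+(\Gamma t)^k\|D^kw\|_\Omega .
$$
Take the supremum over $x$ and use $t=C\varepsilon$. ∎

### 5.3 Outward propagation of accuracy

We again allow $\lambda=0$.

**Lemma 5.6 (One step).** Let $u_{n-1},u_n$ be bounded by $M$ in $C^k(\overline D)$, with $a_n$ greedy for $u_{n-1}$.

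(a) Let $\Omega\subset\overline D$ be $\beta$-trapping and $0<\delta\le c$. If $\|\nabla(u_{n-1}-V^0)\|_\Omega\le\delta$ and $\|r_n\|_\Omega+\varepsilon\le\delta^2$, then
$$
\|\nabla(u_n-V^0)\|_\Omega\le\delta^q,\qquad\|u_n-V^0\|_\Omega\le C\langle\delta^2\rangle .
$$

(b) There is $\delta_0\in(0,1)$ such that the following holds for all $0<\rho\le\rho_1$ and $0<\delta\le\delta_0$. If $\|\nabla(u_{n-1}-V^0)\|_{E_\rho}\le\rho\delta$ and $\|r_n\|_{E_\rho}+\varepsilon\le\rho^2\delta^2$, then $\|\nabla(u_n-V^0)\|_{E_\rho}\le\rho\delta^q$.

*Proof.* (a) Put $w=u_n-V^0$. On $\Omega$ we have $|f_n-b^*|\le\Gamma\delta$ and $|\mathcal H[V^0]|\le M\varepsilon$. By (2),
$$
|\lambda w-\mathcal Aw-f_n\cdot\nabla w|\le C\delta^2 .
$$
If $\lambda>0$, Proposition 5.5 gives $\|w\|_\Omega\le C\delta^2$.

If $\lambda=0$, follow an $f_n$-trajectory, which stays in $\Omega$. By Gronwall's inequality it enters $E_{2\rho_1}$ in bounded time. There (1) gives $\frac d{dt}|x|_*\le-\mu|x|_*+\Gamma\delta$, so it reaches $\{|x|\le C\delta\}$ by time $C\log(1/\delta)$. This ball lies in $\Omega$, because $0\in\Omega$ and Lemma 5.2(a) with $\xi=0$ forces $\varphi(0)<-\beta/2$. Integrating along the trajectory and using $w(0)=0$ yields
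$$
\|w\|_\Omega\le C\delta^2\log(1/\delta)+C\delta\|\nabla w\|_\Omega .
$$

In either case, Lemma 5.2(d) with $t=\delta^{2/k}$ gives
$$
\|\nabla w\|_\Omega\le C\delta^{2-2/k}\log(1/\delta)+C\delta^{1-2/k}\|\nabla w\|_\Omega .
$$
For small $\delta$ the last term is absorbed, and both claims follow.

(b) Replace each function $u(x)$ by $\rho^{-2}u(\rho x)$ and $H(x,p)$ by $\rho^{-2}H(\rho x,\rho p)$. The residual and $\varepsilon$ are divided by $\rho^2$. By (1), $E_1$ is trapping for the rescaled drift, with $\varphi=|x|_*-1$ and $\beta=\frac12\min\{1,\mu\}$. Besides (1), the proof of (a) used only the size and Lipschitz constant of $b^*$, the Lipschitz constant of $H_p$ between the gradients involved, and bounds on $D^2V^0$ and $D^kw$. All of these are uniform in $\rho$. ∎

**Proposition 5.7 (Growth of the accurate region).** There are $\rho,c_0>0$ with the following property. For either family in Lemma 5.3 with this $\rho$, there are $n_1,c,C$ such that Assumption 4.1, condition (3) and $\tau+\varepsilon\le c$ imply
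$$
\|u_n-V^0\|_{\Omega_S}\le C\big\langle\tau+\varepsilon+2^{-q^{\,n-n_0-n_1}}\big\rangle,\qquad n\ge n_0+n_1 .
$$

*Proof. Step 1 (initial region).* By (3) and Taylor's formula,
$$
\|\nabla(u_{n_0}-V^0)\|_{E_\rho}\le Cc_0+C\rho^2 .
$$
Choose $\rho$, and then $c_0$, so that this is at most $\rho\delta_0$. Choose $\delta_1\le1/2$ so that $\delta_1^q\le\delta_1/2$ and Lemma 5.6(a) applies on every $\Omega_s$ for $\delta\le\delta_1$. If $\tau+\varepsilon$ is small, a fixed number of applications of Lemma 5.6(b) reduces the gradient error on $E_\rho\supset\Omega_0$ to $\delta_1/2$.

*Step 2 (expansion).* Let $h=S/J$, with the integer $J$ so large that $2h/\beta\le t_*$ and $4M\Gamma h/\beta\le\delta_1/2$. Suppose that $\|\nabla(u_{n-1}-V^0)\|_{\Omega_s}\le\delta_1/2$ and $s+h\le S$. By Lemma 5.2(b), each point of $\Omega_{s+h}$ is joined to $\Omega_s$ by a segment in $\Omega_{s+h}$ of length at most $2\Gamma h/\beta$. The Hessian bound therefore gives $\|\nabla(u_{n-1}-V^0)\|_{\Omega_{s+h}}\le\delta_1$. By Lemma 5.6(a),
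$$
\|\nabla(u_n-V^0)\|_{\Omega_{s+h}}\le\delta_1/2 .
$$
After $J$ steps this bound holds on $\Omega_S$.

*Step 3 (superlinear phase).* Iterate Lemma 5.6(a) on $\Omega_S$. After $j$ further steps, the gradient error is at most $\max\{2^{-q^j},\sqrt{\tau+\varepsilon}\}$. The value estimate of that lemma completes the proof. ∎

### 5.4 The main theorem

We will use an elementary fact. Let $\nu>1$, $C\ge1$, and let $\alpha,m_0\ge0$ be small in terms of $C,\nu$. Then

$$
0\le m_{j+1}\le\alpha+Cm_j^\nu\ \text{ for all }j\quad\Longrightarrow\quad m_j\le2\alpha+2^{-\nu^j}.\tag{7}
$$

Indeed, with $C_1=(2C)^{1/(\nu-1)}$, the numbers $y_j=C_1m_j$ satisfy $y_{j+1}\le\max\{2C_1\alpha,y_j^\nu\}$.

**Theorem 5.8 (Semiglobal convergence without boundary data).** Assume Assumptions 3.1 and 4.1. Suppose that $a_0$ is admissible at the origin, or that (3) holds with $n_0=0$ and the constant $c_0$ of Proposition 5.7.

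(a) For every compact $K\subset\mathcal V$, there are $c,C,n_*$ such that $\tau+\varepsilon\le c$ implies
$$
\|u_n-V\|_K\le C\big\langle\tau+e^{-c/\varepsilon}+2^{-q^{\,n-n_*}}\big\rangle\qquad\text{for all }n\ge n_* .
$$

(b) If $\overline D$ is trapping and $\|V\|_{C^k(\overline D)}\le M$, there are $c,C,n_*$ such that $\tau+\varepsilon\le c$ implies
$$
\|u_n-V\|_{\overline D}\le C\big\langle\tau+\varepsilon^k+2^{-q^{\,n-n_*}}\big\rangle\qquad\text{for all }n\ge n_* .
$$

The constants depend only on the control problem, $D,K,M,k,q$ and, in the first case, $a_0$.

*Proof.* If $\sigma=0$, both parts follow from Lemma 4.3 and Proposition 5.7. Let $\sigma\ne0$, so that $\lambda>0$. Write $\Omega=\Omega_S$ and $\varphi=\Psi-S$ for the appropriate family. By the same two results, (4) and (A3), we can make

$$
\sup_{n\ge n_2}\|u_n-V^0\|_{C^1(\Omega)}+\|V-V^0\|_\Omega\tag{8}
$$

smaller than any prescribed constant, by taking $n_2$ large and $\tau+\varepsilon$ small.

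*Step 1 (part (b)).* Put $m_n=\|u_n-V\|_{\overline D}$. Use (2) with $U=V$, Proposition 5.5 and (4). They give $m_{n+1}\le C(\tau+\varepsilon^k+m_n^q)$ for $n\ge n_2$. Now apply (7).

*Step 2 (successive differences).* For part (a), put $w_n=u_n-u_{n-1}$. By (2),

$$
(\lambda-\mathcal A-f_{n+1}\cdot\nabla)w_{n+1}=r_{n+1}-\mathcal H[u_n],\qquad|\mathcal H[u_n]|\le\tau+C|\nabla w_n|^2.\tag{9}
$$

Suppose that $|w_n|\le\alpha_n+\gamma e^{\varphi/\eta}$ on $\Omega$, with $0<\gamma\le1$. Given $x\in\Omega$, apply (4) on $\Omega_s$ with $s=\max\{\Psi(x),0\}$. Since $e^{(s-S)/\eta}\le\min\{1,e^{\varphi(x)/\eta}+\omega\}$, we obtain

$$
|\mathcal H[u_n]|\le C\big(\tau+\omega+\alpha_n^q+\gamma^qe^{\varphi/\eta}\big)\quad\text{on }\Omega.\tag{10}
$$

Then (6) and (9) yield
$$
|w_{n+1}|\le C(\tau+\omega+\alpha_n^q)+\big(3\|w_{n+1}\|_\Omega+C\gamma^q\big)e^{\varphi/\eta}.
$$
Fix $\gamma$ with $C\gamma^q\le\gamma/2$, and make (8) so small that $3\|w_{n+1}\|_\Omega\le\gamma/2$. The supposed bound then propagates with $\alpha_{n+1}=C(\tau+\omega+\alpha_n^q)$. It holds at $n_*=n_2+1$ with $\alpha_{n_*}=\|w_{n_*}\|_\Omega$. By (7),
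$$
\alpha_n\le C(\tau+\omega)+2^{-q^{\,n-n_*}} .
$$
Choose $\zeta\in(0,\beta/16]$ with $K\subset\{\Psi\le S-4\zeta\}$. Then (10) gives
$$
\|\mathcal H[u_n]\|_{\Omega_{S-\zeta}}\le\alpha:=C\big(\tau+e^{-c/\varepsilon}+2^{-q^{\,n-n_*}}\big).
$$

*Step 3 (comparison with $V$).* We apply Lemma 5.4 on $\Omega_{S-\zeta}$ to $z=\pm(V-u_n)$, with
$$
\chi(s)=\kappa\eta\log\big(1+e^{(s+2\zeta)/\eta}\big),\qquad\kappa=\beta/(16\Gamma).
$$
Here $\chi\ge0$ and $0\le\eta\chi''\le\chi'\le\kappa$. For $\eta\le\zeta$ we have $\chi(-\eta)\ge\kappa\zeta$, which dominates $|z|$ once (8) is small.

At a test point, the viscosity inequalities for $V$ give
$$
\lambda z-\mathcal A\psi-f\cdot\nabla\psi\le\alpha,\qquad f=\int_0^1H_p(x,\nabla u_n\pm t\nabla\psi)\,dt .
$$
Since $|\nabla\psi|\le\kappa$, and (8) can be made smaller than $\kappa$, we have $|f-b^*|\le2\Gamma\kappa=\beta/8$. The lemma therefore gives
$$
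\|V-u_n\|_K\le\alpha/\lambda+\chi(-3\zeta)+C\chi'(-\beta/4)\le\alpha/\lambda+Ce^{-\zeta/\eta}.
$$
Since $\eta=4\varepsilon/\beta$, this proves (a). ∎

The bound on $V$ in (b) is automatic for $\sigma=0$ and for linear–quadratic problems. Without it, Proposition 5.7 still bounds $u_n-V^0$ on all of $\overline D$, with floor $\tau+\varepsilon$.

**Corollary 5.9 (A one-point test for direct training).** Let $K\subset\mathcal V$ be compact. Suppose that $\|u\|_{C^k(\overline D)}\le M$, $\|\mathcal H[u]\|_{\overline D}\le\tau$ and $\tau+\varepsilon\le c$. If $|\nabla u(0)|+|D^2u(0)+P|\le c_0$, then
$$
\|u-V\|_K\le C\langle\tau+e^{-c/\varepsilon}\rangle .
$$
Otherwise $\|u-V\|_{E_{\rho_1}}\ge c$.

*Proof.* For the first claim, apply Theorem 5.8 to the constant sequence $u_n=u$ with its greedy policy, and let $n\to\infty$. For the second, a $C^3$-bounded sequence that converges uniformly to $V^0$ on $E_{\rho_1}$ also converges in $C^2$. Combine this with (A3). ∎

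## 6 Convergence of least-squares training

Assumption 4.1 asks that every evaluation equation have an accurate solution of bounded norm. This may fail for a poor policy. However, Section 5 used the residual only on the current trapping set, where by (2) the optimal value is itself an approximate solution. We now turn this observation into an algorithm.

Let $\mathcal F$ be any class of functions bounded by $M$ in $C^k(\overline D)$. For collocation points $x_1,\dots,x_N$, write $|g|_N^2=N^{-1}\sum_ig(x_i)^2$.

**Algorithm 1 (PINN-PI with growing collocation sets).** Given $\rho,h,n_0$, set $u_{-1}(x)=-\frac12x\cdot Px$ and $t_n=h\max\{n-n_0,0\}$. For $n=0,1,\dots$:

1. *Policy improvement.* Take $a_n$ greedy for $u_{n-1}$.
2. *Collocation sampling.* Let $D_n$ consist of the points whose trajectory under $\dot x=b_{a_n}(x)$ reaches $E_\rho$ by time $t_n$ without leaving $\overline D$. Choose $N$ points in $D_n$.
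3. *Policy evaluation.* Choose $u_n\in\mathcal F$ with $|\mathcal T[u_n,a_n]|_N\le\inf_{u\in\mathcal F}|\mathcal T[u,a_n]|_N+\tau$.

Both $P$ and the norm defining $E_\rho$ are computed from the linearized model.

Call the points *$\ell$-regular* if each ball $B\subset D_n$ of radius at least $\ell$ contains a fraction at least $2^{-d-1}|B|/|D_n|$ of them. Independent uniform points are $\ell$-regular except with probability $C\ell^{-d}e^{-cN\ell^d}$. To see this, take a grid of cubes of diameter $\ell/2$. By Chernoff's bound, outside an event of that probability, every cube inside $D_n$ receives at least half its expected share. The cubes inside $B$ cover the concentric ball of half the radius. Thus one may take $\ell=C(\log N/N)^{1/d}$.

Assume $k\ge d/2+4$ and put
$$
\theta=\frac{k-2}{k-2+d/2}.
$$
Then $\theta(2-2/k)>1$, and we choose $q$ so that $\theta q>1$. The next lemma is a sampling inequality of the type proved by Narcowich et al. (2005).

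**Lemma 6.1.** Let $\Omega\subset D_n$ be $\beta$-trapping and let the points be $\ell$-regular. If $\|D^{k-2}g\|_\Omega\le C$ and $|g|_N+\ell\le c$, then $\|g\|_\Omega\le C(|g|_N^\theta+\ell^{k-2})$.

*Proof.* Fix finitely many small closed balls $B_j\subset\{|y|<\beta/4\}$ such that every choice of points $y_j\in B_j$ is unisolvent for polynomials of degree less than $k-2$. By compactness, such polynomials satisfy $\sup_{|y|\le\Gamma}|\pi(y)|\le C\max_j|\pi(y_j)|$.

Let $x\in\Omega$ and $C\ell\le t\le t_*$. By Lemma 5.2(b), the ball $x+t(b^*(x)+B_j)$ and the segments joining it to $x$ lie in $\Omega$. This ball contains a fraction at least $ct^d$ of the points. It therefore contains a point at which $|g|\le Ct^{-d/2}|g|_N$. Apply the polynomial inequality to the Taylor polynomial of $g$ at $x$, written in the variable $y$. This gives
$$
|g(x)|\le C\big(t^{-d/2}|g|_N+t^{k-2}\big).
$$
Take $t=\max\{C\ell,|g|_N^{\theta/(k-2)}\}$. ∎

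**Theorem 6.2 (Approximation of the optimal value suffices).** Assume Assumption 3.1 with $k\ge d/2+4$. Let $\overline D$ be trapping, let $\|V\|_{C^k(\overline D)}\le M$, and let $H$ be $C^{k-1}$ near the graph of $\nabla V^0$ over $\overline D$. There are $\rho,h,n_0,n_*,c,C$, independent of $\mathcal F$ and $N$, with the following property. Suppose that the samples in Algorithm 1 are $\ell$-regular and
$$
\inf_{u\in\mathcal F}\|u-V\|_{C^2(\overline D)}\le\tau,\qquad\tau+\ell+\varepsilon\le c .
$$
Then, for all $n\ge n_*$, we have $D_n=\overline D$ and
$$
\|u_n-V\|_{\overline D}\le C\big\langle\tau^\theta+\ell^{k-2}+\varepsilon^k+2^{-(\theta q)^{n-n_*}}\big\rangle .
$$

*Proof. Step 1 (one least-squares step).* Compare $u_n$ with approximants of $V$ in $\mathcal F$, and use (2) with $U=V$. This gives

$$
|r_n|_N\le C\big(\tau+\|\nabla(u_{n-1}-V)\|_{D_n}^2\big).\tag{11}
$$

Wherever $\nabla u_{n-1}$ is close to $\nabla V^0$, the smoothness of $H$ gives $|D^{k-2}r_n|\le C$. Put
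$$
\iota=\tau+\varepsilon+\ell^{(k-2)/\theta}+\|\nabla(V-V^0)\|_{\overline D}^2 .
$$
By (A3) and (4), $\iota\to0$ as $\tau+\ell+\varepsilon\to0$.

Let $\Omega\subset D_n$ be $\beta$-trapping. Suppose that $\|\nabla(u_{n-1}-V^0)\|_{D_n}\le\delta\le c$ and $\iota\le\delta^2$. Then (11) and Lemma 6.1 give $\|r_n\|_\Omega+\varepsilon\le C\delta^{2\theta}$. By Lemma 5.6(a),

$$
\|\nabla(u_n-V^0)\|_\Omega\le C\delta^{\theta q}.\tag{12}
$$

*Step 2 (initial region).* For $n\le n_0$ we have $D_n=E_\rho$. The rescaling in Lemma 5.6(b) multiplies $D^{k-2}r_n$ by $\rho^{k-4}\le1$. Hence Step 1 reduces a gradient error $\rho\delta$ on $E_\rho$ to $C\rho\delta^{\theta q}$, with $C$ independent of $\rho$. This requires $\delta\le c$, and $\iota$ small in terms of $\rho$ and $\delta$. For $u_{-1}$ we have $\delta=O(\rho)$. Fix $\rho$ so small that each step halves $\delta$.

Fix $\nu\in(1,\theta q)$. For any $h>0$, we can now choose $n_0$ so that the gradient error of $u_{n_0}$ on $E_\rho$ is at most $h^\nu$ whenever $\iota$ is small enough.

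*Step 3 (reference sets).* Let $T(x)$ be the time at which the $b^*$-trajectory from $x$ enters $E_\rho$. By Gronwall's inequality and the transversality in (1), $T$ is locally Lipschitz on $\mathcal B$. Put $A_t=\overline D\cap\{T\le t\}$ for $t\ge0$, and $A_t=E_\rho$ for $t<0$.

These sets are $\beta$-trapping with one $\beta$. Indeed, write $\overline D=\{\varphi_D\le0\}$ as in Lemma 5.3. Redefine $T=|x|_*-\rho$ inside $E_\rho$, and extend $T$ from $\{\varphi_D\le\beta_D\}$ to a Lipschitz function on $\mathbb R^d$. In that set, $b^*\cdot\nabla T\le-\min\{1,\mu\rho/2\}$ a.e. where $T>-\rho/2$. Thus $\varphi=\max\{T-t,\varphi_D\}/R$ satisfies Definition 5.1 for large $R$ and small $\beta$, uniformly in $t\ge0$.

*Step 4 (expansion).* We show, for small $h$ and all $n\ge n_0$, that

$$
\|\nabla(u_n-V^0)\|_{A_{t_n-h}}\le h^\nu.\tag{13}
$$

Step 2 gives the case $n=n_0$. Assume (13) for $n-1$, so that the gradient error of $u_{n-1}$ is at most $h^\nu$ on $A_{t_n-2h}$. The optimal flow carries $A_{t_n+h}$ into this set in time $3h$. By the Hessian bound, the error is at most $Ch$ on $A_{t_n+h}$. That set is therefore forward invariant for $f_n$.

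Along an $f_n$-trajectory in $A_{t_n+h}\setminus E_\rho$, we have, for almost every time,
$$
\Big|\frac{dT}{dt}+1\Big|\le C|f_n-b^*| .
$$
The right side is $O(h^\nu)$, except on a range of levels of length at most $3h$, where it is $O(h)$. Since $T$ is bounded on $\overline D$, the passage from level $s\le t_n+h$ to $E_\rho$ takes time $s+O(h^\nu+h^2)$. For small $h$ the deviation is less than $h/2$. Hence
$$
A_{t_n-h}\subset D_n\subset A_{t_n+h}.
$$
For the second inclusion, note that a trajectory starting above level $t_n+h$ must first cross that level. Now apply (12) with $\Omega=A_{t_n-h}$ and $\delta=Ch$. Since $Ch^{\theta q}\le h^\nu$ for small $h$, this proves (13).

*Step 5 (the whole domain).* Once $t_n-h\ge\max_{\overline D}T$, we have $D_n=\overline D$. Put
$$
m_n=\|\nabla(u_n-V)\|_{\overline D}^{2\theta},\qquad\mathcal E=\tau^\theta+\ell^{k-2}+\varepsilon^k .
$$
From the next step on, (11) and Lemma 6.1 give $\|r_n\|_{\overline D}\le C(\mathcal E+m_{n-1})$. If $\lambda>0$, use (2), Proposition 5.5 and (4). If $\lambda=0$, use Lemma 5.6(a). In both cases,
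$$
\|u_n-V\|_{\overline D}\le C\langle\mathcal E+m_{n-1}\rangle,\qquad m_n\le C(\mathcal E+m_{n-1})^{\theta q}.
$$
These constants do not depend on $h$. By (13), the initial $m_n$ is small when $h$ and $\iota$ are small, so (7) gives the result. The parameters are chosen in the order $\rho,h,n_0,c$. ∎

Networks with $\tanh$ activation are dense in $C^k$ on compact sets (Hornik, 1991). Take $M>\|V\|_{C^k(\overline D)}$, and let $\mathcal F$ consist of the networks of a given width with norm at most $M$. For $\sigma=0$, Algorithm 1 then reaches any small accuracy $\delta$, with high probability, in $O(\log\log(1/\delta))$ steps. It suffices that the width and $N$ be large and the optimization tolerance small. With fixed features, each step is a convex problem.

## 7 Sharpness

In the first three examples, $\lambda=1$ and $D=(-1,1)$.

**The noise floors.** Take $b=-x$ and $L=-x^2/2$, with no control. The function $w=\varepsilon^ke^{(x^2-1)/(2\varepsilon)}$ solves $w-\varepsilon w''+xw'=0$ and is bounded in $C^k(\overline D)$ uniformly for $\varepsilon\le1$. Thus $u_n=V+w$ is a run with zero residual. Its error is $\varepsilon^k$ on the boundary and $\varepsilon^ke^{-1/(2\varepsilon)}$ at the origin. Both noise terms in Theorem 5.8 have the correct form.

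**The initialization threshold.** Take $A=\mathbb R$, $b=a$ and $L=-x^2-a^2/2$. The HJB equation has the two solutions
$$
V=-x^2/2-\varepsilon,\qquad U=x^2+2\varepsilon .
$$
Exact quadratic evaluation of $a_n=F_nx$ gives $F_{n+1}=(2+F_n^2)/(2F_n-1)$, which is Newton's iteration for $(F+1)(F-2)=0$. The run converges to $V$ if $F_0<\lambda/2$ and to $U$ if $F_0>\lambda/2$. The threshold in Definition 4.2 is therefore exact. With $d$ independent copies, the direct HJB loss has at least $2^d$ smooth zeros. A small HJB residual and derivative bounds alone cannot identify $V$.

**Gradient bounds do not suffice.** In the same problem, fix $\varepsilon\in(0,1]$. For $s\in[-1,2]$, let $u^s$ be the even solution of
$$
\varepsilon u''=u-\tfrac12(u')^2+x^2,\qquad u(0)=s\varepsilon,\quad u'(0)=0 .
$$
Then $u^{-1}=V$ and $u^2=U$. For $s>s'$, the difference $z=u^s-u^{s'}$ solves $\varepsilon z''+g(x)z'=z$ with $g$ continuous, $z(0)>0$ and $z'(0)=0$. An integrating factor shows that $z'\ge0$ for $x\ge0$. Hence $-x\le(u^s)'\le2x$ on $[0,1]$. The solutions thus exist on $\overline D$, are bounded by $3$ in $C^1$, and depend continuously on $s$ in that norm.

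Let $u_n=u^{s_n}$, with $s_n$ increasing slowly from $-1$ to $2$. The residual is $\frac12(u_n'-u_{n-1}')^2$, which can be made arbitrarily small. This run starts from the optimal policy and ends at $U$. Amplitude and gradient bounds therefore cannot replace the higher-derivative bound, however small the noise.

**The region of convergence.** Let $\sigma=0$, and suppose that an optimal trajectory from $x$ leaves $\overline D$. Add to $L$ a nonnegative bump, supported outside $\overline D$ and positive on part of that trajectory. This raises $V(x)$ and changes no training data. No method that sees only $\overline D$ can recover the value at such a point.

## 8 Discussion and Conclusion

At small noise, boundary-free policy iteration selects the correct solution at the equilibrium and carries it outward against the optimal flow. Bounded derivatives take the place of boundary data. The resulting estimates hold for all later iterations on a fixed domain, and need no buffer when the optimal drift points inward. They are consistent with the zero-buffer accuracy and the intermittent failures of direct training reported by Kim et al. (2025), although we have not checked our smallness thresholds for those experiments.

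The analysis has limits. It needs small noise and a smooth noise-free value on the region considered, so it does not cover shocks, bang-bang feedback, or the measurable coefficients allowed by Kim et al. Theorem 5.8 is conditional on a small residual. Theorem 6.2 removes that condition, but it assumes that the constrained least-squares problems are solved to tolerance. Its parameters depend on the problem, and its sample size grows exponentially with the dimension.
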